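# Exact Limits of Uncertainty Cancellation under Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based predictive controllers often cancel the matched part of a learned nonlinearity and treat the rest as a disturbance. We determine how much more an accurate model can achieve when the noise is small. We consider stabilizable discrete-time linear plants with compact convex constraints, relaxed by an arbitrarily small slack, and a known continuous additive term with values in a given compact convex set. The answer is governed by a convex *fork condition*: any two disturbance sequences with the same past and present can be accommodated from a common state. Under this condition, every such nonlinearity admits a controller that is safe for all time from a suitable initial state, provided the noise is below a level depending on the nonlinearity. If the condition fails, one Lipschitz nonlinearity on finitely many copies of the plant and one extra scalar state defeats every controller at every positive noise level. For a single plant without invariant zeros on the unit circle, we identify the largest subspace of nonlinear terms that can be cancelled from an output. In an example, an exact model reduces the required control authority from $q$ to exactly $2$, for every $q\ge2$.

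## I. Introduction

A learned model predicts the effect of the environment at every state. Robust model predictive control (MPC) often discards these predictions and keeps only a bound. Sinha, Harrison, Richards, and Pavone [1] recover part of the lost information. For a linear plant with an additive term $f(x)$, they cancel the projection of the estimate onto $\operatorname{Range}(B)$ and handle the remainder with a tube. The unmatched component remains a worst-case disturbance, however well it is learned.

How far can this be improved? Without noise, a fixed-point argument lets a controller that knows $f$ plan as if it knew all future disturbances. Such a plan can be fragile. The nonlinearity may amplify a tiny perturbation, and an input that prepares for the consequences changes the states at which $f$ will be evaluated.

We show that the noise-free picture does not survive vanishing noise, and we identify what replaces it. The plant must be able to hedge between *two* futures. It need not be able to hedge between three, whatever its dimension.

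### A. Related Work

*1) Uncertainty Compensation:* The scheme of [1] improves on learning-based MPC that certifies safety from a disturbance bound alone [2]. More recently, Tao et al. [3] combine matched cancellation with peak-to-peak attenuation of unmatched terms. Köhler [4] treats nonlinear plants with soft state constraints, assuming open-loop stability or local stabilizability of the nonlinear model. These works give sufficient conditions for particular designs. We assume no stabilizability of the nonlinear model, and our lower bounds cover all controllers.

In classical adaptive control, *extended matching* permits uncertainty one integrator away from the input [5], and backstepping goes further under triangular structure [6]. The limits of feedback in [7] concern an unknown nonlinearity, whereas ours hold for a known one.

*2) Preview Control:* Willems [8] characterizes disturbance decoupling by feedforward, and the subspace in our Theorem 3 comes from that geometric theory. Liu and Ozay [9] quantify the effect of preview on invariant sets. In both works the previewed signal is exogenous and does not react to the controller.

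*3) Topological Methods:* Fixed-point proofs of controllability under bounded nonlinear perturbations go back to Tarnove [10] and Lukes [11]. These noise-free, finite-horizon results are the closest precedents for Theorem 1. We also use scenario trees [12], backward set iteration [13], the shifted cube families of Kolmogorov and Ostrand [14], and the steering of chaotic itineraries by small perturbations [15]. Replacing a discontinuous rule by a few continuous ones is familiar from topological complexity [16].

### B. Contributions

All results concern stabilizable plants and allow an arbitrarily small constraint slack.

- **Sufficiency (Theorem 1).** Under compact convex constraints, the fork condition yields a recursively feasible predictive controller for every continuous nonlinearity with the given range, at sufficiently small noise. The horizon is independent of the nonlinearity. For Lipschitz nonlinearities, the noise bound is inverse polynomial in the Lipschitz constant.
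- **Necessity (Theorem 2).** The condition is necessary if this guarantee is to hold for any number of copies of the plant together with one unactuated scalar state.
- **Cancellable directions (Theorem 3).** For a single plant without invariant zeros on the unit circle, all bounded continuous terms in a subspace can be cancelled from an output, as the noise vanishes, exactly when an extended matching condition holds.

An example shows an unbounded gain over [1] and over any fixed amount of preview. In that example, with one extra scalar state, the optimal exponent in the noise bound is logarithmic in the state dimension.

### C. Organization

Section II states the problem and Section III collects background. Section IV constructs the controller, and Section V proves the lower bounds. Section VI gives examples, and Section VII discusses limitations.

## II. Problem Formulation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\mathbb B$ for its closed unit ball, and $|\cdot|$ for the Euclidean norm. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and Pontryagin difference. Consider

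$$x(t+1)=Ax(t)+Bu(t)+f(x(t))+v(t),\tag{1}$$

with measured state $x(t)\in\mathbb R^n$, constraints $(x,u)\in\mathcal Z=\mathcal X\times\mathcal U$, and a continuous *nonlinearity* $f:\mathbb R^n\to\mathcal F$. We call $P=(A,B,\mathcal X,\mathcal U,\mathcal F)$ a *plant*. A subscript denotes enlargement, as in $\mathcal Z_\varepsilon=\mathcal Z\oplus\varepsilon\mathbb B$.

**Assumption 1 (standing).** The sets $\mathcal X,\mathcal U,\mathcal F$ are nonempty, compact, and convex, and $(A,B)$ is stabilizable.

**Definition 1 (compensable plant).** An initial state is *$(\varepsilon,\sigma)$-safe* for $f$ if some causal controller keeps $(x(t),u(t))\in\mathcal Z_\varepsilon$ for all $t\ge0$ and all noise sequences with $\|v(t)\|\le\sigma$. The plant is *compensable* if, for every nonlinearity $f$ and every $\varepsilon>0$, an $(\varepsilon,\sigma)$-safe state exists for some $\sigma>0$.

The controller may know $f$ and have arbitrary memory, so our lower bounds apply to every learning algorithm. Every bounded $f$ has the form $W\phi$ with $|\phi|\le1$, as required in [1].

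### A. The Fork Condition

For a sequence $d$ with values in $\mathcal F$, a *$d$-trajectory* is a sequence $z=(x,u)$ with values in $\mathcal Z$ such that

$$x(t+1)=Ax(t)+Bu(t)+d(t).\tag{2}$$

Time ranges over $\mathbb Z$ unless stated otherwise.

**Definition 2 (fork condition).** The plant satisfies the *fork condition* if, whenever $d,d':\mathbb Z\to\mathcal F$ agree at all $t\le0$, there are a $d$-trajectory and a $d'$-trajectory with the same state at time $0$.

For each pair, this is a convex feasibility problem with no nonlinearity and no noise. The common state may depend on both sequences in their entirety.

**Remark 1.** A controller for (2) has *$j$-step preview* if it knows $d(t),\dots,d(t+j-1)$ at time $t$. If some controller with two-step preview satisfies the constraints for all $d$, then the fork condition holds. Indeed, start it at time $-t_0$ under both sequences, note that the states at time $0$ agree, and take a diagonal subsequence as $t_0\to\infty$.

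With zero estimation error, the proof of [1, Thm. 2] uses only the current value of $f$ and a bound on its range. It therefore gives a safe controller with one-step preview. Hence feasibility of that scheme, with a range bound containing $\mathcal F$, implies the fork condition.

## III. Background

### A. Fixed Points and Matrix Pencils

Kakutani's theorem [17] states that a set-valued self-map of a nonempty compact convex subset of Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex.

We also use the real Kronecker form [18, Ch. XII]. Suppose the real pencil $zE-F$ attains its maximal rank at every $|z|=1$. Then real invertible row and column transformations make $(E,F)$ block diagonal, with blocks of the following types:

- (a) $E=[I_j\ \ 0]$ and $F=[0\ \ I_j]$, of size $j\times(j+1)$, with $j\ge0$;
- (b) $E=I$ and $F$ Schur stable;
- (c) $E$ Schur stable and $F=I$;
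- (d) the transpose of a block of type (a).

Type (c) collects the infinite and the unstable finite eigenvalues.

### B. Random Noise

The noise in [1] is independent and identically distributed (iid), and safety is required with high probability. A standard argument transfers our lower bounds to that setting.

**Lemma 1.** Suppose no state is $(\varepsilon,\sigma)$-safe for $f$. If the noise is iid with support containing $\sigma\mathbb B$, then every causal controller leaves $\mathcal Z_\varepsilon$ almost surely.

*Proof.* Let $p_0=1$. Set $p_{j+1}=0$ outside $\mathcal X_\varepsilon$, and on $\mathcal X_\varepsilon$ set

$$p_{j+1}(x)=\max_{u\in\mathcal U_\varepsilon}\mathbb E\,p_j(Ax+Bu+f(x)+v).$$

These functions decrease in $j$ and are upper semicontinuous, by Fatou's lemma and compactness. They bound the probability of surviving $j$ steps.

The sets $\mathcal K_j=\{p_j=1\}$, $j\ge1$, are compact and nested. From any point of $\mathcal K_{j+1}$, some input leads into $\mathcal K_j$ almost surely, and hence for every $v$ in the support. If all $\mathcal K_j$ were nonempty, compactness would make their intersection a nonempty set of safe states. Thus $\max p_j<1$ for some $j$, and the probability of surviving $ij$ steps is at most $(\max p_j)^i$. ∎

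## IV. Safe Control via Two-Scenario Hedging

Throughout this section the fork condition holds. Fix $\varepsilon>0$ and a gain $K$ such that $A_K=A+BK$ is Schur stable. Define

$$\kappa=\max\{1,\|K\|\}\sum_{i\ge0}\|A_K^i\|,\qquad \delta=\frac{\varepsilon}{6\kappa},$$

$$T=\max\{1,\lceil\operatorname{diam}(\mathcal X)/\delta\rceil\},\qquad r=\lceil\log_2(n+1)\rceil,\qquad N=rT.$$

Let $\mathcal X^0\subseteq\mathcal X$ be a compact convex set such that every $d:\mathbb N_{\ge0}\to\mathcal F$ has a trajectory starting in $\mathcal X^0$. The choice $\mathcal X^0=\mathcal X$ always qualifies. So does any single state from which a clairvoyant controller can accommodate every sequence.

A fixed-point argument faces two obstacles. The noise has a continuum of choices, and it may choose discontinuously. We replace its choice by $n+1$ continuous rules, and then separate these rules through $r$ successive binary forks.

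### A. Scenario Trees

Scenarios are words $w\in\{0,1\}^D$, and time ranges over $0\le t<DT$. A *disturbance tree* is a family $d_w(t)\in\mathcal F$ that depends only on the bits $w_\ell$ with $\ell T<t$. A *plan* is a family $(\bar x_w(t),\bar u_w(t))\in\mathcal Z$ with $\bar x_w(0)\in\mathcal X^0$ such that

- $\bar x_w(t)$ depends only on the bits with $\ell T<t$;
- $\bar u_w(t)$ depends only on the bits with $\ell T\le t$.

Plans need not obey any dynamics. They form a nonempty compact convex set.

**Lemma 2.** Every disturbance tree admits a plan such that, for all $w$ and $0\le t<DT-1$,

$$\|\bar x_w(t+1)-A\bar x_w(t)-B\bar u_w(t)-d_w(t)\|\le\delta.\tag{3}$$

*Proof.* For a prefix $\pi$, let $d^\pi$ be the sequence of the scenario $\pi0\cdots0$, extended to $\mathbb Z$ by a fixed element of $\mathcal F$. Note that $d^{\pi0}=d^\pi$.

We choose a $d^\pi$-trajectory $z^\pi=(x^\pi,u^\pi)$ for every prefix. For the empty prefix, take one on $\mathbb N_{\ge0}$ starting in $\mathcal X^0$. If $\pi$ has length $\ell-1$, then $d^{\pi0}$ and $d^{\pi1}$ agree at all $t\le\ell T$. The fork condition, shifted in time, supplies trajectories with

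$$x^{\pi0}(\ell T)=x^{\pi1}(\ell T).\tag{4}$$

For $t=(\ell+\theta)T$ with $0\le\theta<1$, let $\pi=(w_1,\dots,w_\ell)$ and set

$$(\bar x_w(t),\bar u_w(t))=(1-\theta)z^\pi(t)+\theta z^{\pi0}(t)\in\mathcal Z.$$

By (4), the state at $\theta=0$ does not depend on $w_\ell$, so this is a plan. Also by (4), the formula for the state remains valid at $\theta=1$. Both trajectories are driven by $d_w(t)$ on this segment. The left side of (3) therefore equals $\|x^{\pi0}(t+1)-x^\pi(t+1)\|/T\le\delta$. ∎

### B. Continuous Perturbations

**Lemma 3.** For every $\mathcal S\subseteq\mathbb R^n$ and $\eta>0$, there are continuous maps $\psi_0,\dots,\psi_n:\mathbb R^n\to2\eta\mathbb B$ such that

$$y+\psi_i(y)\in\mathcal S\ \text{ for all } i\quad\Longrightarrow\quad y\in\mathcal S\ominus\eta\mathbb B.$$

*Proof.* Let $\gamma=1/(2n+2)$. For $i=0,\dots,n$, let $\mathcal G_i$ be the family of cubes

$$\eta\Big(k+\tfrac{i}{n+1}\mathbf 1+[\gamma,1-\gamma]^n\Big),\qquad k\in\mathbb Z^n.$$

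A point $y$ misses all cubes of $\mathcal G_i$ only if some coordinate of $y/\eta$ is at distance less than $\gamma$ from $\mathbb Z+i/(n+1)$. Each of the $n$ coordinates does so for at most one $i$. Hence the $n+1$ families cover $\mathbb R^n$.

Call a cube $Q$ *exposed* if it contains a point outside $\mathcal S\ominus\eta\mathbb B$. In that case choose $p_Q\notin\mathcal S$ within distance $\eta$ of this point. On each exposed $Q\in\mathcal G_i$, define $\psi_i(y)=p_Q-y$, which has norm at most $2\eta$. Cubes of one family are at least $2\gamma\eta$ apart, so this defines a continuous map on a closed set. Extend each coordinate to $\mathbb R^n$ by Tietze's theorem, preserving the bound.

If $y\notin\mathcal S\ominus\eta\mathbb B$, then $y$ lies in an exposed cube $Q$ of some $\mathcal G_i$, and $y+\psi_i(y)=p_Q\notin\mathcal S$. ∎

### C. Recursive Feasibility

Given a terminal set $\mathcal O$, the controller solves the following problem every $N$ steps, with any continuous cost, and applies the $N$ resulting inputs:

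$$\begin{aligned}&x_0=x(t),\qquad x_N\in\mathcal O,\\&x_{k+1}=Ax_k+Bu_k+f(x_k),\quad (x_k,u_k)\in\mathcal Z_{\varepsilon/2},\quad 0\le k<N.\end{aligned}\tag{5}$$

**Theorem 1.** A plant satisfying the fork condition is compensable. More precisely, for every nonlinearity $f$ there are $\sigma>0$, a compact set $\mathcal O$, and an initial state in $\mathcal X^0$ such that (5) is recursively feasible and the closed loop stays in $\mathcal Z_\varepsilon$ whenever $\|v(t)\|\le\sigma$. If $f$ is $L$-Lipschitz, one can take

$$\sigma=\tfrac{\delta}{4}\Lambda^{-2N},\qquad \Lambda=1+L+\max\{\|A\|,\|A_K\|\}.\tag{6}$$

*Proof.* **Step 1: constants.** Only the values of $f$ on $\mathcal X_\varepsilon$ matter. Composing with the Euclidean projection onto that set if necessary, we may assume that $f$ is uniformly continuous.

Choose $0<\eta\le\delta/2$ with the following property. Any two solutions of

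$$x(t+1)=A_Kx(t)+f(x(t))+\rho(t)\tag{7}$$

with the same forcing $\rho$ and initial distance at most $4\eta$ satisfy $\|f(x(t))-f(x'(t))\|\le\delta$ for $0\le t<N$. Then choose $\sigma>0$ so that, for fixed inputs, noise of size $\sigma$ moves a solution of (1) by at most $\eta$ during $N$ steps. Uniform continuity permits both choices. In the Lipschitz case, $\eta=\delta\Lambda^{-N}/4$ and $\sigma=\eta\Lambda^{-N}$ suffice.

**Step 2: reduction to a finite horizon.** Let $\operatorname{Pre}(\mathcal O)$ be the set of states at which (5) is feasible. Define

$$\mathcal S_0=\mathbb R^n,\qquad \mathcal S_{j+1}=\operatorname{Pre}(\mathcal S_j\ominus\eta\mathbb B),\qquad \mathcal S_\infty=\bigcap_j\mathcal S_j.$$

These sets decrease and are compact for $j\ge1$. Compactness of the admissible input sequences gives $\mathcal S_\infty\subseteq\operatorname{Pre}(\mathcal O)$ for $\mathcal O=\mathcal S_\infty\ominus\eta\mathbb B$. Starting in $\mathcal S_\infty$, the true state stays within $\eta\le\varepsilon/2$ of the prediction, and so returns to $\mathcal S_\infty$ after $N$ steps. By compactness, it remains to show that $\mathcal S_J\cap\mathcal X^0\ne\emptyset$ for each $J\ge1$.

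**Step 3: the fixed point.** Use words of length $D=(J+1)r$. For $1\le j\le J$, let $\psi^j_0,\dots,\psi^j_n$ be the maps of Lemma 3 for $\mathcal S_{J-j}$. Let $i_j(w)$ be the image of $(w_{jr},\dots,w_{(j+1)r-1})$ under a fixed surjection $\{0,1\}^r\to\{0,\dots,n\}$.

Given a plan, simulate each scenario from $x_w(0)=\bar x_w(0)$ by

$$\begin{aligned}u_w(t)&=\bar u_w(t)+K(x_w(t)-\bar x_w(t)),\\ y_w(t+1)&=Ax_w(t)+Bu_w(t)+f(x_w(t)).\end{aligned}$$

Set $x_w(t)=y_w(t)$, except at the times $jN$ with $1\le j\le J$, where we apply the *kick*

$$x_w(jN)=y_w(jN)+\psi^j_{i_j(w)}(y_w(jN)).$$

Let $w[t]$ be the word obtained from $w$ by zeroing all bits with $\ell T\ge t$. Then

$$d_w(t)=f(x_{w[t]}(t))$$

is a disturbance tree that depends continuously on the plan. Map the plan to the set of all plans satisfying (3) for this tree. This map has a closed graph and convex values, which are nonempty by Lemma 2. By Kakutani's theorem, some plan satisfies (3) for its own tree. Fix such a plan.

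**Step 4: constraint satisfaction.** Let $jN\le t<(j+1)N$. The scenarios $w$ and $w[t]$ have the same initial state and the same planned values at all times before $t$. They also share all bits with $\ell<jr$, so they use the same kick maps before time $jN$. Their states at time $jN$ thus differ only through the kick at that time, by at most $4\eta$. From then until time $t$, both obey (7) with the same forcing $B(\bar u_w-K\bar x_w)$. Step 1 gives

$$\|f(x_w(t))-d_w(t)\|\le\delta.\tag{8}$$

The error $e_w=x_w-\bar x_w$ starts at zero. By (3), (8), and the bound $2\eta\le\delta$ on kicks,

$$\|e_w(t+1)-A_Ke_w(t)\|\le3\delta.$$

Hence $\|e_w(t)\|$ and $\|Ke_w(t)\|$ are at most $3\kappa\delta=\varepsilon/2$. Every simulated pair $(x_w(t),u_w(t))$ lies in $\mathcal Z_{\varepsilon/2}$.

**Step 5: backward induction.** We claim that $x_w(jN)\in\mathcal S_{J-j}$ for all $w$ and $0\le j\le J$. This is trivial for $j=J$. Suppose it holds for $j+1$, and fix $w$.

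The point $y=y_w((j+1)N)$ depends only on the bits with $\ell<(j+1)r$. Varying the next $r$ bits therefore shows that $y+\psi_i^{j+1}(y)\in\mathcal S_{J-j-1}$ for every $i$. Lemma 3 gives $y\in\mathcal S_{J-j-1}\ominus\eta\mathbb B$. The simulated path from $x_w(jN)$ to $y$ is noise-free and respects $\mathcal Z_{\varepsilon/2}$, so $x_w(jN)\in\mathcal S_{J-j}$.

Taking $j=0$ yields a point of $\mathcal S_J\cap\mathcal X^0$. ∎

**Remark 2.** Model error can be counted as noise. A controller designed for an $L$-Lipschitz estimate $\hat f$ with values in $\mathcal F$ remains safe if $\|f-\hat f\|+\|v\|$ is at most (6) on $\mathcal X_\varepsilon$. Also, applying the theorem to constraints tightened by $\varepsilon$, when these satisfy the fork condition, enforces the original constraints exactly.

## V. Lower Bounds

Products of plants are formed with block diagonal matrices and Cartesian products of sets. A nonlinearity on a product may couple the factors, as the air flow couples drones in a fleet. Let $P_0$ be the scalar plant with $A=0$, no input, and $\mathcal X=\mathcal F=[-1,1]$. It trivially satisfies the fork condition.

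### A. Noise as a Delayed Instruction

With the extra state $P_0$, arbitrarily small noise can select the future dynamics, at the price of a delay.

**Lemma 4.** Let $F_1,\dots,F_Q$ be Lipschitz nonlinearities for a plant $P$, and let $p\ge2Q$ be an integer. There is a nonlinearity for $P\times P_0$, with Lipschitz constant at most $c_0p$ and $c_0$ independent of $p$, that has the following property for every integer $h\ge1$. From any initial state, noise of size at most $2p^{-h}$ on the last coordinate alone can, at each time $t\ge0$, choose which $F_a$ acts on $P$ at time $t+h+1$.

*Proof.* Divide $[-1,1]$ into equal closed intervals $I_1,\dots,I_p$. Let $g$ be a continuous zigzag that maps each of them affinely onto $[-1,1]$ and is constant on either side of $[-1,1]$. Let $\chi_1,\dots,\chi_Q$ be a piecewise linear partition of unity on $\mathbb R$ with $\chi_a=1$ on $I_{2a}$ and slopes at most $p/2$ in magnitude. Take

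$$f(x,\xi)=\Big(\sum_a\chi_a(\xi)F_a(x),\ g(\xi)\Big).$$

It has the required Lipschitz bound, and the required range by convexity.

Write $[i_1,\dots,i_h]$ for the set of $\xi$ with $g^{j-1}(\xi)\in I_{i_j}$ for $1\le j\le h$. These sets are intervals of length $2p^{-h}$ that cover $[-1,1]$. In particular, $g(\xi(0))$ lies in one of them.

Suppose $g(\xi(t))\in[i_{t+1},\dots,i_{t+h}]$. For any $a$, set $i_{t+h+1}=2a$. The noise can place $\xi(t+1)$ in the subinterval $[i_{t+1},\dots,i_{t+h+1}]$. Then $\xi(t+1)\in I_{i_{t+1}}$ and $g(\xi(t+1))\in[i_{t+2},\dots,i_{t+h+1}]$. Continuing in this way gives $\xi(t+h+1)\in I_{2a}$. ∎

### B. Necessity of the Fork Condition

When the noise is small, the controller sees each instruction long before it takes effect. We show that this warning is useless if the fork condition fails, because the need to prepare propagates arbitrarily far backward in time.

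**Theorem 2.** Suppose $P$ violates the fork condition. Then there are $k\ge1$, $\varepsilon>0$, and one Lipschitz nonlinearity for $P^k\times P_0$ that has no $(\varepsilon,\sigma)$-safe state for any $\sigma>0$.

*Proof.* Let $d^0,d^1$ violate the condition. For $b\in\{0,1\}$ and an integer $\nu\ge1$, consider the solutions of (2) on $-\nu\le t\le\nu$ that are driven by $d^b$ and stay in $\mathcal Z_{1/\nu}$. Let $\mathcal C^b$ be the compact, possibly empty, set of their states at time $0$.

If $\mathcal C^0$ and $\mathcal C^1$ met for every $\nu$, a diagonal subsequence would give two trajectories with a common state at time $0$. So we can fix $\nu$ for which they are disjoint. Put $\varepsilon=1/\nu$ and $k=2\nu$. Choose a Lipschitz function $\theta:\mathbb R^n\to[0,1]$ that equals $b$ on $\mathcal C^b$.

Index the copies by $i\in\mathbb Z/k\mathbb Z$, with states $x^{(i)}$. An *instruction* consists of a clock value $j\in\mathbb Z/k\mathbb Z$ and a mode in $\{0,1,\text{relay}\}$. Under this instruction, copy $i$ receives

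$$(1-\mu)d^0(s)+\mu d^1(s),\qquad s\equiv j-i\pmod k,\quad -\nu\le s<\nu.$$

Here $\mu=b$ in mode $b$, and $\mu=\theta(x^{(j)})$ in relay mode. This defines $3k$ Lipschitz nonlinearities for $P^k$. Combine them by Lemma 4 with $p=6k$.

Fix $\sigma>0$, an initial state, and a controller. Choose $h\ge1$ with $2p^{-h}\le\sigma$, and let $t_0=h+1+\nu$. The noise selects the clock value $t\bmod k$ for every time $t\ge h+1$, and relay mode for $h+1\le t\le t_0+h$. At time $t_0$ it observes $\mu(t_0)$ and picks $b\in\{0,1\}$ with $b\ne\mu(t_0)$. It selects mode $b$ for all $t>t_0+h$.

Suppose the relaxed constraints hold forever. We show by downward induction that $\mu(t)=b$ for all $t\ge t_0$. This holds by construction for $t>t_0+h$. Now let $t_0\le t\le t_0+h$, and assume it holds at all later times.

Copy $t\bmod k$ receives $d^b(s)$ at time $t+s$ for every $-\nu\le s<\nu$. For $s\le0$ this holds because $d^0(s)=d^1(s)$, and for $s>0$ it holds by the induction hypothesis. The state of that copy at time $t$ therefore lies in $\mathcal C^b$, and relay mode gives $\mu(t)=b$.

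At $t=t_0$ this contradicts the choice of $b$. ∎

**Corollary 1.** A plant $P$ satisfies the fork condition if and only if $P^k\times P_0$ is compensable for every $k\ge1$. The plants satisfying it form the largest class of compensable plants that contains $P_0$ and is closed under products.

*Proof.* The fork condition holds for $P_0$ and passes to products. Apply Theorems 1 and 2. ∎

### C. The Cancellable Subspace

For cancellation from an output, we need neither copies nor an extra state.

**Definition 3.** A subspace $\mathcal E\subseteq\mathbb R^n$ is *cancellable from $Cx$* if the following holds for every bounded continuous $f:\mathbb R^n\to\mathcal E$ and every $\varepsilon>0$. There are $\sigma>0$, an initial state, and a causal controller that keep $(x,u)$ bounded and $\|Cx(t)\|\le\varepsilon$ under all noise with $\|v(t)\|\le\sigma$.

Let $\mathcal B=\operatorname{Range}(B)$. Let $\mathcal V_g$ be the subspace of states from which the undisturbed linear system has an exponentially decaying state-input trajectory with $Cx\equiv0$. Define the *extended matching subspace*

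$$\mathcal E^\star=\mathcal V_g+\mathcal B+A(\mathcal B\cap\ker C).$$

**Assumption 2 (no zeros on the unit circle).** The matrix $\begin{bmatrix}zI-A&-B\\C&0\end{bmatrix}$ attains its maximal rank at every $|z|=1$.

**Lemma 5.** Under Assumption 2, for each $e\notin\mathcal E^\star$ there are matrices $H,G$ and a Schur stable matrix $M$ such that

$$HB=0,\qquad H=MHA+GC,\qquad MHe\ne0.\tag{9}$$

*Proof.* Choose $R$ of full row rank with kernel $\mathcal B$, and $Z$ of full column rank with range $\ker C$. Put $E=RZ$ and $F=RAZ$. The matrix in Assumption 2 has rank

$$\operatorname{rank}B+\operatorname{rank}C+\operatorname{rank}(zE-F).$$

We may therefore choose $R,Z$ so that $(E,F)$ has the form in Section III-A.

It suffices to find $Y$ and a Schur stable $M$ with $YE=MYF$ and $MYRe\ne0$. Then $H=YR$ annihilates $B$, and $H-MHA$ vanishes on $\ker C$, so it equals $GC$ for some $G$.

Suppose $Re$ has a nonzero component in a block of type (d) with $j+1$ rows. Take $Y=(\mu^j,\dots,\mu,1)$ on those rows and zero elsewhere, and take $M=\mu$. Then $YE=MYF$, and $MYRe\ne0$ for all but finitely many $\mu\in(0,1)$.

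Otherwise, merge the blocks of type (c) into one block $(E_c,I)$, and let $e_c$ be the component of $Re$ in it. If $E_ce_c\ne0$, let $Y$ select those rows and take $M=E_c$.

We show that the remaining case, $E_ce_c=0$, is impossible. The matrix $E$ is surjective on the blocks of types (a) and (b). Hence $Re=Ew_1+Fw_0$, where $w_1$ is supported on those blocks and $w_0$ equals $e_c$ on block (c) and zero elsewhere.

On blocks (a) and (b), the equation $Ew(t+1)=Fw(t)$ has an exponentially decaying solution from every initial value. For $x=Zw$, this equation says that $x(t+1)-Ax(t)\in\mathcal B$. Thus $Zw_1\in\mathcal V_g$. Moreover $Ew_0=0$, so $Zw_0\in\mathcal B\cap\ker C$. Finally, $e-Zw_1-AZw_0\in\ker R=\mathcal B$. This gives $e\in\mathcal E^\star$, a contradiction. ∎

Write $\operatorname{sat}$ for the projection of $\mathbb R$ onto $[-1,1]$.

**Theorem 3.** Let $(A,B)$ be stabilizable and let Assumption 2 hold. Then $\mathcal E$ is cancellable from $Cx$ if and only if $\mathcal E\subseteq\mathcal E^\star$. For each $e\notin\mathcal E^\star$, cancellation already fails for $f(x)=e\operatorname{sat}(\ell(x))$ with a suitable linear functional $\ell$.

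*Proof.* **Sufficiency.** Write $e\in\mathcal E^\star$ as $e=x_g+B\beta_0+AB\beta_1$, with $x_g\in\mathcal V_g$ and $B\beta_1\in\ker C$. Consider (2), initially at rest, with a single impulse $d(0)=e$. The inputs $u(-1)=-\beta_1$ and $u(0)=-\beta_0$ give $x(0)=-B\beta_1$ and $x(1)=x_g$. From there the trajectory can decay exponentially with zero output.

Superpose these responses over time and over a basis of $\mathcal E$. Every sequence $d$ in a given ball $\mathcal F$ of $\mathcal E$ then has a uniformly bounded response with $Cx\equiv0$. Its state at time $0$ depends only on $d(t)$ for $t\le0$. The fork condition thus holds when $\mathcal X$ is a large ball of $\ker C$ and $\mathcal U$ is a large ball. Apply Theorem 1.

**Necessity.** Take $H,M,G$ from Lemma 5, and put $b=MHe$. The matrices $\Pi\succ0$ with $M^\top\Pi M\prec\Pi$ form a nonempty open set. Since $b$ and $He$ are nonzero, one of them satisfies $b^\top\Pi He\ne0$. Scale it so that $b^\top\Pi b=1$. With $S=\Pi^{1/2}$, replace $(H,M,G)$ by $(SH,SMS^{-1},SG)$. Then (9) still holds, and

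$$\mu:=\|M\|_2<1,\qquad |b|=1,\qquad \alpha:=b^\top He\ne0.$$

Let $\gamma=(1-\mu)/8$ and $\lambda=\operatorname{sign}(\alpha)/\gamma$. Define

$$s=b^\top Hx,\qquad \ell(x)=\frac{\lambda s-b^\top HAx}{\alpha},\qquad \varphi=\operatorname{sat}(\ell(x)).$$

Choose $\varepsilon>0$ so that $\|Cx\|\le\varepsilon$ implies $|GCx|\le\gamma$.

Suppose a controller as in Definition 3 exists for $f=e\varphi$. Choose $v(0)$ so that $s(1)\ne0$, and let all later noise vanish. For $\zeta=Hx$ and $t\ge1$, (9) gives

$$\zeta(t)=M\zeta(t+1)-b\varphi(t)+GCx(t),\tag{10}$$

$$\ell(x(t))-\varphi(t)=\frac{\lambda s(t)-s(t+1)}{\alpha}.\tag{11}$$

Let $\bar\zeta=\sup_{t\ge1}|\zeta(t)|$, which is finite and positive. Saturation satisfies $\varphi(\ell-\varphi)\ge0$. Since $\lambda/\alpha>0$, (11) yields

$$\varphi(t)s(t)\ge\varphi(t)s(t+1)/\lambda\ge-\gamma\bar\zeta.$$

Take the inner product of (10) with $\zeta(t)$, and then the supremum over $t$. This gives $\bar\zeta^2\le\mu\bar\zeta^2+2\gamma\bar\zeta$, so $\bar\zeta\le1/4$.

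Now (10) shows that $|\varphi(t)|\le2\bar\zeta+\gamma<1$. The nonlinearity never saturates, and (11) becomes $s(t+1)=\lambda s(t)$. Since $|\lambda|\ge8$ and $s(1)\ne0$, the state is unbounded, a contradiction. ∎

## VI. Examples

### A. Double Integrator with Unmatched Uncertainty

The unmatched experiment in [1] uses

$$A=\begin{bmatrix}1&0.2\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad |f_1|\le\frac{0.2}{\sqrt2},\quad |f_2|\le\frac{0.3}{\sqrt2},$$

with $|x_2|\le3$ and $|u|\le2$. A tube that treats $f_1$ as a disturbance has half-width at least $0.2/\sqrt2$ in position. In contrast,

$$x_1(t)=0,\qquad x_2(t)=-5d_1(t),\qquad u(t)=5d_1(t)-5d_1(t+1)-d_2(t)$$

solves (2) with $|x_2|<0.71$ and $|u|<1.63$. Its state depends only on the current disturbance, so the fork condition holds. For every continuous $f$ with this range, the position can therefore be held in an arbitrarily thin band at small enough noise, within the original limits.

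For a triple integrator of the same form with position output, $\mathcal E^\star=\{x:x_1=0\}$. Theorem 3 shows that the corresponding statement is then false, however large the limits are.

### B. Supply with a Lead Time

Consider $q\ge2$ sites that share at most one unit of demand per period. The demand lies in $\Delta=\{d\in\mathbb R^q_{\ge0}:\sum_i d_i\le1\}$ and may depend on the whole state. At most $c>0$ units of a perishable resource can be ordered per period, with lead time $\tau\ge2$:

$$a_0^+=a_1-d(x),\qquad a_j^+=a_{j+1}\ \ (1\le j<\tau),\qquad a_\tau^+=u.\tag{12}$$

Here $x=(a_0,\dots,a_\tau)$, and the constraints are $a_0,\dots,a_\tau,u\in c\Delta$. The constraint $a_0\ge0$ says that all demand is met.

**Proposition 1.** For the plant (12):

1. Every continuous demand has a $(0,0)$-safe state if and only if $c\ge1$.
2. The plant is compensable if and only if $c\ge2$.
3. A controller with at most $\tau$ steps of preview can be safe for all demand sequences if and only if $c\ge q$.

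*Proof.* (1) A constant unit demand requires $c\ge1$. Conversely, Brouwer's theorem gives $a\in\Delta$ with $a=d(0,a,\dots,a)$, which defines an admissible equilibrium.

(3) The order $u(t)$ must dominate the unseen demand $d(t+\tau)$, so every entry must be at least $1$. The constant order $\mathbf 1$ suffices.

(2) Let $c\ge2$. Given two demand sequences, supply their entrywise maximum, which lies in $2\Delta$, in both scenarios. This verifies the fork condition, and Theorem 1 applies.

For the converse, it suffices by monotonicity to treat $1\le c<2$. Let $\tilde a$ denote the first entry of a vector $a$ minus its second. Set $\gamma=(2-c)/4$, $\varepsilon=\gamma/2$, and $\lambda=-3/\gamma$. Define

$$s=\tilde a_1-\gamma\tilde a_0,\qquad \varphi=\operatorname{sat}\Big(\frac{\lambda s-\tilde a_2+\gamma\tilde a_1}{\gamma}\Big),\qquad d(x)=\tfrac12(1+\varphi,1-\varphi,0,\dots,0).$$

Apply noise only at time $0$, and only to $a_1$, so that $s(1)\ne0$. Suppose the trajectory stays in $\mathcal Z_\varepsilon$.

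For $t\ge1$, the first two entries of $a_0$ are at least $-\varepsilon$ and sum to at most $c-1+2\varepsilon$. Hence $|\tilde a_0|\le c-1+4\varepsilon=1-2\gamma$, and $|s|\le c+2\varepsilon+\gamma\le2$. Also,

$$s^+=\tilde a_2-\gamma\tilde a_1+\gamma\varphi.$$

If $\varphi=1$, then $s^+\le\lambda s$. But then $\tilde a_1=\tilde a_0^++1\ge2\gamma$, so $s\ge\gamma$ and $s^+\le-3$, which is impossible. The case $\varphi=-1$ is symmetric. Thus $s^+=\lambda s$ for all $t\ge1$, contradicting $|s|\le2$. ∎

In this plant $B^\dagger f=0$. The scheme of [1] cancels nothing, and needs $c\ge q$ whenever its range bound covers $\Delta$. At vanishing noise, an exact model lowers this requirement to $2$. No controller can lower it further for all continuous demands.

### C. Tolerable Noise

The exponent in (6) contains the factor $r=\lceil\log_2(n+1)\rceil$, which comes from Lemma 3. This logarithm cannot be avoided in the supply example.

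**Proposition 2.** Let $P$ be the plant (12) with $\tau=c=2$ and $q\ge3$. Consider $P\times P_0$, of dimension $n=3q+1$, and fix a sufficiently small $\varepsilon>0$. Let $\sigma^\star(L)$ be the supremum of the noise levels at which every $L$-Lipschitz nonlinearity has an $(\varepsilon,\sigma)$-safe state. There are $c_1,c_2>0$, depending on $q$ and $\varepsilon$, such that for all large $L$,

$$c_1L^{-2\lceil\log_2(n+1)\rceil}\le\sigma^\star(L)\le c_2L^{-(\lceil\log_2q\rceil-1)}.$$

*Proof.* For this plant, the conclusion of Lemma 2 holds with $T=1$, $\mathcal X^0=\mathcal X$, and zero residual. Indeed, given the bits with $\ell\le t$, the demand $d_w(t+2)$ has at most two possible values. Order their entrywise maximum at time $t$. Initialize $a_1,a_2$ with the first two demands, which depend on no bits, and take the demand to be zero beyond the horizon. The proof of Theorem 1 uses the value of $T$ only through Lemma 2, so (6) holds with $N=r$. This gives the lower bound.

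For the upper bound, let $h=\lceil\log_2q\rceil-1$, so that $q>2^h$. Apply Lemma 4 with $p=\lfloor L/c_0\rfloor$ to $q+1$ demand maps. These are the constant unit demands at the individual sites, and a *relay* demand equal to the Euclidean projection of $a_2/2$ onto $\Delta$.

Suppose a controller stays in $\mathcal Z_\varepsilon$ under noise of size $2p^{-h}$. Before time $t_0=h+1$, the noise always selects the relay. At time $t_0$, it picks a site $i$ with $u_i(t_0)\le2/q+\varepsilon$, and selects unit demand at $i$ for time $t_0+h+1$.

Safety forces the $i$-th entry of $a_2(t)$ to be at least $d_i(t+1)-\varepsilon$. The projection moves $a_2/2$ by at most $\sqrt q\,\varepsilon/2$. At relay times, therefore,

$$d_i(t)\ge\tfrac12d_i(t+1)-\sqrt q\,\varepsilon.$$

Iterating $h-1$ times from $d_i(t_0+h+1)=1$ gives $d_i(t_0+2)\ge2^{1-h}-2\sqrt q\,\varepsilon$. Since $u_i(t_0)\ge d_i(t_0+2)-\varepsilon$, we obtain

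$$2/q\ge2^{1-h}-2(1+\sqrt q)\varepsilon.$$

This is false for small $\varepsilon$. Hence $\sigma^\star(L)\le2p^{-h}$. ∎

## VII. Discussion and Conclusions

At small noise, an accurate model can be worth an unbounded factor more than matched cancellation extracts from it. It can also be worth strictly less than the noise-free problem suggests. For guarantees that cover all continuous nonlinearities with a given range, and that persist under products and an extra scalar state, the boundary is the fork condition. For output cancellation without zeros on the unit circle, it is extended matching.

The fork condition is not necessary for every plant in isolation. For example, take (12) with $c=1$ and add inputs, constrained to zero, so that $B=I$. The fork condition still fails, but the slack now lets deadbeat feedback hold the equilibrium of Proposition 1. We do not characterize compensability of a single constrained plant in general.

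Theorem 1 establishes safety once the model is accurate. It does not address the learning transient or input-to-state stability, and problem (5) is nonconvex. The method of [1] is convex and tolerates noise independently of the Lipschitz constant of $f$. It remains open how much of the gain identified here a tractable controller can recover.
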